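# Number of generalized effective solutions of a vector integer linear programming problem with a given quasistability radius in the Hölder metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the quasistability radius of a vector integer linear programming problem can be, relative to the norm of its matrix, if the problem has at least $M\ge2$ generalized effective solutions. The criteria form lexicographically ordered Pareto groups, the first of size $k\ge2$. The variables take values in $\{0,\dots,h\}$, and their number is unrestricted. For every metric $l_p$, $1<p<\infty$, the answer is found up to absolute constants. For Boolean variables and $k=2$ it is exactly $(2\lceil\log_2M\rceil)^{-1/p}$. Consequently, for fixed $1<p<\infty$, a problem of relative radius $\delta>0$ has at most $(h+1)^{O(\delta^{-\max\{p,q\}})}$ effective solutions, where $1/p+1/q=1$, whatever the numbers of variables and criteria. The exponent $\max\{p,q\}$ is best possible. In the metrics $l_1$ and $l_\infty$ no bound in terms of $\delta$ and $h$ alone exists.

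**Mathematics subject classification:** 90C10, 90C29, 90C31.

**Keywords and phrases:** Vector integer linear programming, cardinality of the Pareto set, generalized effective solution, quasistability radius, Hölder metric, metric entropy.

## 1 Basic Definitions and Properties

Let $h\in\mathbf N$ and $E_h=\{0,1,\dots,h\}$. We study the problem
$$Cx\to\min_{x\in X},\qquad C\in\mathbf R^{m\times n},\quad X\subseteq E_h^n,\quad |X|>1,$$
under the optimality principle of Emelichev and Platonov [1]. The $m$ criteria are partitioned into nonempty groups $I_1,\dots,I_s$, and $C_I$ denotes the submatrix formed by the rows in $I$. A solution $x'$ *dominates* $x$ if $Cx'\ne Cx$ and $C_{I_i}x'\le C_{I_i}x$ for the first group $I_i$ on which $Cx'$ and $Cx$ differ. The undominated solutions are called *generalized effective*, or simply *effective*, and form the set $G(C)$. For $s=1$ this is the Pareto set.

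Throughout, $p,q\in[1,\infty]$, $1/p+1/q=1$ and $r=\max\{p,q\}$. The $l_p$ norm of a matrix is taken entrywise, and $[y]^+$ is the componentwise positive part of $y$.

The *quasistability radius* $\rho_p$ is the supremum of those $\varepsilon>0$ for which $G(C)\subseteq G(C+C')$ whenever $\|C'\|_p<\varepsilon$. It is zero if there is no such $\varepsilon$. By [1, Theorem 1],
$$\rho_p=\min_{x\in G(C)}\ \min_{x'\in X\setminus\{x\}}\frac{\|[C_{I_1}(x'-x)]^+\|_p}{\|x'-x\|_q}.\tag{1}$$

Every effective solution contributes to the minimum in (1). This suggests a question: *must a problem with many effective solutions have a small radius, and how does the answer depend on the metric and the partition?*

The radius is homogeneous in $C$, so we consider the *relative radius* $\rho_p/\|C\|_p$. For $M\ge2$ put
$$\Delta_p(M,k,h)=\sup\frac{\rho_p}{\|C\|_p}.$$
The supremum is over all problems with $C\neq0$, $X\subseteq E_h^n$, $|I_1|=k$ and $|G(C)|\ge M$. The numbers $n,m,s$ are arbitrary. If $k=1$, all effective solutions have the same value of the leading criterion, and (1) gives $\Delta_p=0$. We therefore assume $k\ge2$.

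For given $p,k,h$, call $(A,F)$ a *stable pair* if $A\in\mathbf R^{k\times n}$ and $F\subseteq E_h^n$ for some $n$, $|F|\ge2$, and
$$\|[A(x'-x)]^+\|_p\ge\|x'-x\|_q\qquad\text{for all }x,x'\in F.\tag{2}$$

Two examples will be used repeatedly. In both, the first row of $A$ consists of entries $1$, the second consists of entries $-1$, and the other rows are zero.

- The *elementary pair* has $n=1$ and $F=E_h$.
- The *chain* has $n=M-1$, and $F$ consists of the $M$ vectors $(1,\dots,1,0,\dots,0)^T$.

**Property 1.** *The number $1/\Delta_p(M,k,h)$ is the infimum of $\|A\|_p$ over the stable pairs with $|F|\ge M$.*

If $\rho_p>0$ and $|G(C)|\ge M$, then $(C_{I_1}/\rho_p,\,G(C))$ is a stable pair by (1). Conversely, a stable pair defines a problem with $C=A$, $X=F$ and $s=1$. For this problem $G(C)=F$ and $\rho_p\ge1$.

**Property 2.** *Every stable pair has $\|A\|_p\ge1$. Hence $\Delta_p\le1$, and equality holds for $p=\infty$.*

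Hölder's inequality, applied to each row, gives $\|Az\|_p\le\|A\|_p\|z\|_q$. The chain has $\|A\|_\infty=1$.

The next two properties are standard. A set is *$\varepsilon$-separated* if its distinct points are at distance at least $\varepsilon$. Comparing volumes gives

**Property 3.** *An $\varepsilon$-separated subset of a ball of radius $R$ in a $d$-dimensional normed space has at most $(1+2R/\varepsilon)^d$ points.*

**Property 4.** *Let $V_1,\dots,V_T$ be independent identically distributed random vectors in $\mathbf R^k$ with mean $y$ and $\|V_i\|_p\le2$. Then*
$$\mathbf E\Big\|\frac1T\sum_iV_i-y\Big\|_p\le\begin{cases}4T^{-1/q},&1<p\le2,\\ 4\sqrt{p/T},&2<p<\infty.\end{cases}$$

By symmetrization the left side is at most $(2/T)\,\mathbf E\|\sum_i\sigma_iV_i\|_p$, where the $\sigma_i$ are independent random signs. Fix the $V_i$, and let $S$ be the vector with components $(\sum_iV_{ij}^2)^{1/2}$. For $p\le2$, Jensen's inequality bounds the expectation over the signs by
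$$\|S\|_p\le\Big(\sum_i\|V_i\|_p^p\Big)^{1/p}\le2T^{1/p}.$$
For $p>2$, Khintchine's inequality and the triangle inequality in $l_{p/2}$ bound it by $\sqrt p\,\|S\|_p\le2\sqrt{pT}$.

## 2 Lemmas

In this section $1<p<\infty$ and $\alpha=(q+1)/2$, so that $1<\alpha<q$.

Applied directly to a stable pair, Property 3 gives $|F|\le(1+hn^{1/q}\|A\|_p)^k$. To remove $n$ from the bound we count the points of $F$ one scale of distances at a time. The first lemma assigns a weight $\lambda_t$ to each scale and shows that, for bounded integer vectors, the sum of the $\lambda_t^p$ is controlled by $\|A\|_p$ and $h$ alone.

Call a set $B\subset\mathbf R^k$ *admissible* if
$$B=\Big\{\sum_{j\in J}\mu_jf_ju_j:\ f\in\mathbf R^J,\ \sum_{j\in J}\mu_j|f_j|^\alpha\le2\Big\},$$
where $J$ is finite, $\mu_j>0$, $\sum_j\mu_j=1$ and $\|u_j\|_p=1$.

**Lemma 1.** *For every nonzero $A\in\mathbf R^{k\times n}$ there are positive numbers $\lambda_t,R_t$ and admissible sets $B_t$, $t\in\mathbf Z$, such that:*

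(a) *$\lambda_t\le\|A\|_p$ and $\sum_t\lambda_t^p\le5\log_2(h+1)\,\|A\|_p^p$;*

(b) *$2^{1/p}\le R_{t+1}/R_t\le4$;*

(c) *$Az\in\lambda_tR_tB_t$ whenever $z\in\mathbf Z^n$, $\|z\|_\infty\le h$ and $\|z\|_q\le R_t$.*

**Proof.** Write the nonzero columns of $A$ as $w_ju_j$, $j\in J$, with $w_j>0$ and $\|u_j\|_p=1$. Then $\sum_jw_j^p=\|A\|_p^p$. For $\theta>0$ let $\omega(\theta)=\min\{\theta,1,h/\theta\}$, and put
$$\lambda_t^p=\sum_{j\in J}w_j^p\,\omega(2^tw_j^{p-1}),\qquad R_t=2^t\lambda_t^{p-1}.$$

(a) The first inequality holds because $\omega\le1$. In the sum $\sum_t\omega(2^t\theta)$, the terms with $2^t\theta<1$ total at most 2, and so do the terms with $2^t\theta>h$. There are at most $1+\log_2h$ other terms. The sum is therefore at most $5+\log_2h\le5\log_2(h+1)$, which gives the second inequality.

(b) The ratio $\omega(2\theta)/\omega(\theta)$ lies in $[1/2,2]$, hence so does $\lambda_{t+1}^p/\lambda_t^p$. Now use $R_{t+1}/R_t=2(\lambda_{t+1}^p/\lambda_t^p)^{1/q}$.

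(c) Fix $t$ and set
$$\theta_j=2^tw_j^{p-1},\qquad \mu_j=\frac{w_j^p\,\omega(\theta_j)}{\lambda_t^p}=\frac{\theta_j^q\,\omega(\theta_j)}{R_t^q},\qquad f_j=\frac{z_j}{\theta_j\,\omega(\theta_j)}.$$
The $\mu_j$ sum to 1 and do not depend on $z$. Together with the $u_j$ they define $B_t$. Since $\lambda_tR_t=2^t\lambda_t^p$, we have $\lambda_tR_t\mu_jf_j=w_jz_j$. Thus
$$Az=\lambda_tR_t\sum_j\mu_jf_ju_j.$$
We claim that
$$\mu_j|f_j|^\alpha\le\mu_j+|z_j|^q/R_t^q.\tag{3}$$

- If $\theta_j>h$, then $|f_j|=|z_j|/h\le1$.
- If $1\le\theta_j\le h$, then $\mu_j|f_j|^q=|z_j|^q/R_t^q$, and $|f_j|^\alpha\le1+|f_j|^q$.
- If $\theta_j<1$, then $\mu_j=\theta_j^{q+1}/R_t^q$ and $f_j=z_j/\theta_j^2$. So $\mu_j|f_j|^\alpha=|z_j|^\alpha/R_t^q$, and $|z_j|^\alpha\le|z_j|^q$ because $z_j$ is an integer.

Hence (3) holds in every case. Summing it over $j$ gives $\sum_j\mu_j|f_j|^\alpha\le2$. ∎

The next lemma is a variant of Carl's entropy estimates [2] and rests on Maurey's sampling argument (see [3]). We prove it in full because we need constants independent of $p$.

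**Lemma 2.** *Let $P(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset, in the $l_p$ norm, of an admissible set $B\subset\mathbf R^k$. For every $\varepsilon>0$,*
$$\log_2P(\varepsilon)\le(256/\varepsilon)^r.\tag{4}$$
*If $p\le2$, then also*
$$\log_2P(\varepsilon)\le3k^{2-p}(256/\varepsilon)^p.\tag{5}$$

**Proof.** Every $f$ in the definition of $B$ satisfies $\sum_j\mu_j|f_j|\le2^{1/\alpha}\le2$. So $B$ has diameter at most 4, and in proving (4) we may assume $\xi:=32/\varepsilon\ge8$.

On the alphabet $\Sigma=\{0\}\cup(J\times\{-1,1\})$ define a vector function $v$ and a probability distribution $\nu$ by
$$v(0)=0,\quad v(j,\sigma)=2\sigma u_j,\qquad \nu(0)=1/2,\quad\nu(j,\sigma)=\mu_j/4.$$
Given $y=\sum_j\mu_jf_ju_j\in B$, define a second distribution by $\pi(j,\sigma)=\mu_j[\sigma f_j]^+/2$, placing the remaining mass at $0$. Then $\mathbf E_\pi v=y$. With $\beta=\alpha-1=1/(2p-2)$ we also have
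$$\mathbf E_\pi(\pi/\nu)^\beta\le2^\beta\Big(1+\frac12\sum_j\mu_j|f_j|^\alpha\Big)\le2^\alpha.\tag{6}$$

Take $T=\lceil\xi^q\rceil$ if $p\le2$, and $T=\lceil p\xi^2\rceil$ if $p>2$. Let $W_y\subseteq\Sigma^T$ consist of the words for which the average of $v$ over the letters is at distance less than $\varepsilon/2$ from $y$.

Under the product distribution $\pi^T$, the expected distance is at most $\varepsilon/8$ by Property 4. So $\pi^T(W_y)\ge3/4$ by Markov's inequality. By (6) and Markov's inequality again, the event $(\pi^T/\nu^T)^\beta\le2^{\alpha T+2}$ also has $\pi^T$-probability at least $3/4$. The intersection of the two events has $\pi^T$-probability at least $1/2$, and therefore
$$\nu^T(W_y)\ge\tfrac12\,2^{-(\alpha T+2)/\beta}.$$
The distribution $\nu$ does not depend on $y$, and the sets $W_y$ of an $\varepsilon$-separated family are disjoint. Hence
$$\log_2P(\varepsilon)\le1+T+2(p-1)(T+2)\le6pT.$$
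For $p\le2$ this is at most $24\xi^q\le(8\xi)^q$. For $p>2$ we use $p^2\le4\cdot8^{p-2}\le4\xi^{p-2}$ and obtain $6pT\le12p^2\xi^2\le48\xi^p\le(8\xi)^p$. This proves (4).

Now let $p\le2$, $\varepsilon_0=256k^{-1/q}$ and $\zeta=\varepsilon_0/\varepsilon$. The right side of (5) equals $3k\zeta^p$.

If $\zeta\le1$, then (4) gives $\log_2P(\varepsilon)\le k\zeta^q\le k\zeta^p$. If $\zeta>1$, note that $P(\varepsilon_0)\le2^k$ by (4), so $2^k$ balls of radius $\varepsilon_0$ cover $B$. Property 3 then gives
$$\log_2P(\varepsilon)\le k+k\log_2(1+2\zeta)\le3k\zeta\le3k\zeta^p.\qquad∎$$

**Lemma 3.** *Let $A\in\mathbf R^{k\times n}$, $F\subseteq E_h^n$ and $|F|\ge2$. Suppose that $\|A(x'-x)\|_p\ge\|x'-x\|_q$ for all $x,x'\in F$. Then*
$$\log_{h+1}|F|\le5\,(2^{10}\|A\|_p)^r.\tag{7}$$
*If $p\le2$, then also*
$$\log_{h+1}|F|\le15\,k^{2-p}(2^{10}\|A\|_p)^p.\tag{8}$$
*In particular, these bounds hold for stable pairs.*

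**Proof.** Take $\lambda_t,R_t,B_t$ from Lemma 1, and put
$$F_t(x)=\{x'\in F:\|x'-x\|_q\le R_t\},\qquad\kappa_t=\max_{x\in F}|F_t(x)|.$$
By (b), $\kappa_t=1$ for all sufficiently small $t$, and $\kappa_t=|F|$ for all sufficiently large $t$.

Let $Y$ be a maximal $R_{t-1}$-separated subset of $F_t(x)$ in the $l_q$ norm. By maximality, $|F_t(x)|\le|Y|\,\kappa_{t-1}$. By (c), the points $A(y-x)/(\lambda_tR_t)$, $y\in Y$, lie in $B_t$. Their mutual $l_p$ distances are at least $R_{t-1}/(\lambda_tR_t)\ge1/(4\lambda_t)$. Thus (4) gives
$$\log_2(\kappa_t/\kappa_{t-1})\le(2^{10}\lambda_t)^r.$$
Sum over $t$. Since $\lambda_t^r\le\|A\|_p^{r-p}\lambda_t^p$, part (a) yields (7). Using (5) in place of (4) yields (8). ∎

For one linear form and Boolean vectors, a different argument gives a bound with no loss in the constant.

**Lemma 4.** *Let $c\in\mathbf R^n$ be a row vector, $F\subseteq\{0,1\}^n$ and $|F|\ge2$. Suppose that $|c(x'-x)|\ge\|x'-x\|_q$ for all $x,x'\in F$. Then*
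$$\|c\|_p^p\ge\lceil\log_2|F|\rceil.$$

**Proof.** The values $cx$, $x\in F$, are distinct. We construct sets $F=F_0\supset F_1\supset\dots\supset F_S$ with $|F_S|=1$. If $|F_{i-1}|\ge2$, bisect the smallest segment containing the values of $c$ on $F_{i-1}$. One of the two closed halves contains at least half of these values, and $F_i$ consists of the corresponding points. Clearly $S\ge\lceil\log_2|F|\rceil$.

Let $e_i\in\{0,\pm1\}^n$ be the maximizer of $c$ on $F_i$ minus the minimizer, so that $e_S=0$. Put $g_i=c(e_{i-1}-e_i)$ for $1\le i\le S$. Since $0\le ce_i\le ce_{i-1}/2$, we have $g_i>0$, and $g_i\ge ce_i\ge g_{i+1}$ for $i<S$.

The sets $F_{i-1}$ and $F_i$ share their minimizer or their maximizer. So $e_{i-1}-e_i$ is a difference of two points of $F$, and
$$\|e_{i-1}-e_i\|_1=\|e_{i-1}-e_i\|_q^q\le g_i^q.$$
Consequently $ce_i=\sum_{t>i}g_t$ and $\|e_i\|_1\le\sum_{t>i}g_t^q$. For every $\tau>0$ and $0\le i\le S$ it follows that
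$$\sum_{j=1}^n[\,|c_j|-\tau]^+\ge ce_i-\tau\|e_i\|_1\ge\sum_{t>i}g_t^q\,(g_t^{1-q}-\tau).$$
The numbers $g_t^{1-q}$ do not decrease with $t$. We may therefore choose $i$ so that the last sum contains exactly the positive terms:
$$\sum_{j=1}^n[\,|c_j|-\tau]^+\ge\sum_{t=1}^Sg_t^q\,[g_t^{1-q}-\tau]^+.$$
As in the usual proof of the majorization inequality, multiply by $p(p-1)\tau^{p-2}$ and integrate over $\tau>0$. This turns $[a-\tau]^+$ into $a^p$ for $a\ge0$. Since $p(q-1)=q$, we obtain
$$\|c\|_p^p\ge\sum_{t=1}^Sg_t^{\,q+p(1-q)}=S.\qquad∎$$

The remaining two lemmas construct large stable pairs.

**Lemma 5.** *Let $(A',F')$ and $(A'',F'')$ be stable pairs with the same $p,k,h$. For every $\eta>0$ there is a stable pair $(A,F)$ with*
$$|F|=|F'|\,|F''|,\qquad\|A\|_p^p=\|A'\|_p^p+(1+\eta)^p\|A''\|_p^p.$$

**Proof.** Choose an integer $T$ such that $\eta T^{1/q}\ge\|A'z'\|_p+\|z'\|_q$ for all $z'\in F'-F'$. Let $F$ consist of the vectors $(x',x'',\dots,x'')$, where $x'\in F'$ and $x''\in F''$ is repeated $T$ times. Let $A$ consist of $A'$ followed by $T$ copies of $(1+\eta)T^{-1/p}A''$. The size and the norm are as stated.

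For $z=(z',z'',\dots,z'')\in F-F$ we have
$$Az=A'z'+(1+\eta)T^{1/q}A''z''.$$
If $z''=0$, then (2) is inherited from the first pair. Otherwise $\|z''\|_q\ge1$. Using $\|[a+b]^+\|_p\ge\|[b]^+\|_p-\|a\|_p$, we get
$$\|[Az]^+\|_p\ge(1+\eta)T^{1/q}\|z''\|_q-\|A'z'\|_p\ge T^{1/q}\|z''\|_q+\|z'\|_q\ge\|z\|_q.\qquad∎$$

**Lemma 6.** *For every positive integer $d\le k/2$ there is a stable pair with*
$$|F|\ge(h+1)^{d/16},\qquad\|A\|_p^p=2\cdot12^pd^{\,p-1}.$$

**Proof.** Following the Gilbert–Varshamov argument, take a maximal set $Q\subseteq\{0,1\}^d$ with mutual Hamming distances at least $d/4$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ has at most $2^de^{-d/8}$ points. Hence $|Q|\ge2^{d/8}$.

Let $b\ge1$ be the largest integer with $1+3+\dots+3^{b-1}\le h$. Then $h+1\le1+3+\dots+3^b\le4^b$. The set
$$F=Q+3Q+\dots+3^{b-1}Q\subseteq E_h^d$$
has $|Q|^b\ge(h+1)^{d/16}$ points.

Let $z$ be the difference of two distinct points of $F$, and let $3^i$ be the highest ternary position in which they differ. Then $\|z\|_\infty<3^{i+1}/2$, while at least $d/4$ components of $z$ exceed $3^i/2$ in absolute value. Therefore
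$$\|z\|_p\ge\tfrac13(d/4)^{1/p}\|z\|_\infty\ge\tfrac1{12}\,d^{1/p-1/q}\|z\|_q.$$
Define $A$ by $Az=12\,d^{1/q-1/p}(z,-z,0,\dots,0)\in\mathbf R^k$. Then $\|[Az]^+\|_p=12\,d^{1/q-1/p}\|z\|_p\ge\|z\|_q$, and $A$ has the stated norm. ∎

## 3 Theorem

**Theorem 1.** *Let $M\ge2$, $k\ge2$ and $h\ge1$ be integers, and let $L=\lceil\log_{h+1}M\rceil$.*

(i) *For $1<p\le\infty$,*
$$2^{-11}\Phi\le\Delta_p(M,k,h)\le2^{14}\Phi,$$
*where*
$$\Phi=\begin{cases}L^{-1/p}\min\{k,L\}^{2/p-1},&1<p\le2,\\ L^{-1/p},&2\le p\le\infty.\end{cases}$$

(ii) *For Boolean problems with two criteria in the first group and $1<p\le\infty$,*
$$\Delta_p(M,2,1)=\big(2\lceil\log_2M\rceil\big)^{-1/p}.$$

(iii) *For Boolean problems and $p=1$,*
$$\tfrac1{32}M^{-1/(k-1)}\le\Delta_1(M,k,1)\le2M^{-1/(k-1)}.$$

**Proof.** We use Property 1 throughout. For $p=\infty$, statements (i) and (ii) follow from Property 2, so in proving them we take $1<p<\infty$.

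(i) Let $(A,F)$ be a stable pair with $|F|\ge M$, and put $a=2^{10}\|A\|_p\ge1$. Since $L\le1+\log_{h+1}|F|$, Lemma 3 gives $L\le6a^r$. For $p\le2$ it also gives $L\le16k^{2-p}a^p$. Thus
$$1/a\le16L^{-1/r},\qquad\text{and}\qquad1/a\le16k^{2/p-1}L^{-1/p}\quad\text{if }p\le2.$$
As $L^{-1/q}=L^{-1/p}L^{2/p-1}$, these inequalities say that $1/\|A\|_p\le2^{14}\Phi$.

For the lower bound, combine $L$ elementary pairs by Lemma 5. This gives stable pairs with $(h+1)^L\ge M$ points and with $\|A\|_p^p$ arbitrarily close to $2L$. Hence
$$\Delta_p(M,k,h)\ge(2L)^{-1/p}.\tag{9}$$
This suffices if $p\ge2$ or $L=1$.

Otherwise put $d=\lfloor\min\{k,L\}/2\rfloor\ge\min\{k,L\}/3$. Combine $\lceil16L/d\rceil\le17L/d$ copies of the pair from Lemma 6 in the same way. The resulting pairs have at least $M$ points, so $\Delta_p^{-p}\le34\cdot12^pLd^{\,p-2}$. Therefore
$$\Delta_p\ge\frac{L^{-1/p}d^{\,2/p-1}}{408}\ge\frac{\Phi}{1224}\ge2^{-11}\Phi.$$

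(ii) The lower bound is (9). For the upper bound, let $(A,F)$ be a stable pair with rows $A_1,A_2$ and $|F|\ge M$. Let $z\in F-F$ be nonzero.

By (2), both $Az$ and $-Az$ have a positive component. So $A_1z$ and $A_2z$ have opposite signs. Applied to $z$ and $-z$, condition (2) now reads
$$|A_1z|\ge\|z\|_q,\qquad|A_2z|\ge\|z\|_q.$$
Lemma 4 applies to each row and gives $\|A\|_p^p\ge2\lceil\log_2M\rceil$.

(iii) Put $d=k-1$, and let $\mathbf 1$ denote a vector of ones. Let $(A,F)$ be a stable pair with $|F|\ge M$.

For nonzero $z\in F-F$, both $[Az]^+$ and $[-Az]^+$ have $l_1$ norm at least 1. Adding a multiple of $\mathbf 1$ to $Az$ cannot decrease both norms. Hence the points $Ax$, $x\in F$, remain 1-separated in the $d$-dimensional quotient of $(\mathbf R^k,l_1)$ by the line $\mathbf R\mathbf 1$. They lie within $\|A\|_1/2$ of $A\mathbf 1/2$. Properties 3 and 2 give
$$M\le(1+\|A\|_1)^d\le(2\|A\|_1)^d,$$
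which is the upper bound.

For the lower bound let $T=\lfloor8M^{1/d}\rfloor$, and let $Y$ be a maximal $d$-separated subset of $\{0,\dots,T\}^d$ in the $l_1$ norm. An $l_1$ ball of radius $d$ with integer centre contains at most $2^d\binom{2d}d\le8^d$ integer points. So $|Y|\ge((T+1)/8)^d\ge M$.

Encode $y\in Y$ by a Boolean vector $x$ with $d$ blocks of length $T$, the $i$-th block consisting of $y_i$ ones followed by zeros. Let $F$ be the set of these vectors. Define $A$ through the block sums $y_i$ by
$$Ax=\frac2d\Big(y_1,\dots,y_d,-\sum_iy_i\Big)^T.$$
Then $\|A\|_1=4T\le32M^{1/d}$. The components of $Ax$ sum to zero, so for distinct $x,x'\in F$,
$$\|[A(x'-x)]^+\|_1=\tfrac12\|A(x'-x)\|_1\ge\|y'-y\|_1/d\ge1=\|x'-x\|_\infty.$$
Thus the pair is stable. ∎

The constants in (i) and (iii) have not been optimized. The lower bounds use many variables, and we make no claim of sharpness for a prescribed $n$.

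The closest earlier result is formula (1). Later papers [4–6] give formulas and attainable bounds for the radius of a given problem under other optimality principles, with separate Hölder norms in the solution and criterion spaces. Friedlander [7] gives a priori lower bounds on the radius of a scalar Boolean problem with Gaussian noise.

The size of the Pareto set has been studied in the worst case [8], in terms of the number of values of each criterion [9], and under random perturbations [10]. In the last setting, Boolean problems with a fixed number $d$ of perturbed linear criteria and quasiconcave densities bounded by $\phi$ have $O(n^{2d}\phi^d)$ Pareto optima on average. To our knowledge, no bound on this size in terms of the relative radius, independent of the numbers of variables and criteria, was known.

For $p=2$ and $h=1$, Lemma 3 also extends Odlyzko's observation [11] that a $d$-dimensional subspace contains at most $2^d$ vertices of the cube, at the cost of a constant in the exponent. Indeed, the orthogonal projection $A$ onto such a subspace has $\|A\|_2^2=d$, while the lemma assumes nothing about the rank of $A$.

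## 4 Corollaries

We first restate the result as a count of solutions.

**Corollary 1.** *Let $1<p<\infty$, $k\ge2$ and $0<\delta\le1/2$. Let $M^*$ be the largest number of effective solutions among all problems with variables in $E_h$, $|I_1|=k$ and relative radius at least $\delta$. Then*
$$\log_{h+1}M^*=\begin{cases}\Theta\big(\min\{\delta^{-q},\,k^{2-p}\delta^{-p}\}\big),&1<p\le2,\\ \Theta(\delta^{-p}),&2\le p<\infty,\end{cases}$$
*with constants depending only on $p$. If $k$ is unrestricted, the order is $\delta^{-\max\{p,q\}}$.*

**Proof.** The upper bounds are (7) and (8) for the pair $(C_{I_1}/\rho_p,G(C))$. For the lower bounds, apply Theorem 1(i) with $M=(h+1)^L$, where $L$ is the largest positive integer for which $2^{-11}\Phi>\delta$. If there is no such $L$, the claimed order is bounded in terms of $p$. In that case the elementary pair suffices, since it has $h+1$ points and relative radius $2^{-1/p}\ge\delta$. ∎

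Thus for $p\ge2$ two criteria already give the largest possible order, whereas for $p<2$ the size of the first group matters. With $k$ unrestricted, the exponent is smallest for the Euclidean metric.

**Corollary 2.** *The number of effective solutions of a Boolean problem can be bounded in terms of $p$ and a positive lower bound on its relative radius if and only if $1<p<\infty$.*

**Proof.** For $1<p<\infty$ use (7). For $p=\infty$ the chain has relative radius 1 and arbitrarily many effective solutions. For $p=1$, the example in Theorem 1(iii) with $k-1\ge\log_2M$ has at least $M$ effective solutions and relative radius at least $1/64$. ∎

The upper bounds also give information about problems whose quasistability radius is zero.

**Corollary 3.** *Let $1<p<\infty$ and $\varepsilon>0$. For any problem with $X\subseteq E_h^n$, let $K_\varepsilon$ be the set of solutions that belong to $G(C+C')$ for all $C'$ with $\|C'\|_p<\varepsilon$. Then*
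$$|K_\varepsilon|\le(h+1)^{5(2^{10}\|C_{I_1}\|_p/\varepsilon)^r}.$$
*If $h=1$ and $|I_1|=2$, then*
$$|K_\varepsilon|\le2^{\lfloor\frac12(\|C_{I_1}\|_p/\varepsilon)^p\rfloor}.$$

**Proof.** We may assume $|K_\varepsilon|\ge2$. A solution that is undominated in $X$ is undominated in every subset containing it. So in the problem with feasible set $K_\varepsilon$ all solutions are effective, and the radius is at least $\varepsilon$. By (1), the pair $(C_{I_1}/\varepsilon,K_\varepsilon)$ satisfies (2). Now apply Lemma 3 for the first bound, and Property 1 with Theorem 1(ii) for the second. ∎

Finally, Theorem 1(ii) remains sharp up to a factor of 2 within a classical combinatorial problem.

**Corollary 4.** *Let $1<p<\infty$, $L\in\mathbf N$ and $\delta<\frac12L^{-1/p}$. There is a bicriteria shortest path problem with nonnegative arc lengths that has $2^L$ Pareto optimal paths and relative radius greater than $\delta$.*

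**Proof.** Two parallel arcs with length vectors $(2^{1/q},0)$ and $(0,2^{1/q})$ give a stable pair with $F=\{(1,0)^T,(0,1)^T\}$ and $\|A\|_p=2$. For such pairs, the construction of Lemma 5 subdivides each arc of the second network into $T$ arcs and joins the two networks in series.

Combining $L$ copies gives a network with $2^L$ source–sink paths, whose incidence vectors form a stable pair with the length matrix. The norm of this matrix can be made arbitrarily close to $2L^{1/p}$. ∎
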